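\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}

\title{Convergence to consensus of the Cucker-Smale model\\ with unbounded time-varying delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the delayed Cucker-Smale model of Pignotti and Tr\'elat with $N\ge3$ agents and a delay $\tau(t)$ that may tend to infinity, subject to a regularity condition where it is large. Suppose that the Fiedler number is bounded below, and that the potential is Lipschitz and has a limit at infinity. We prove convergence to consensus for all data if $\tau(t)=o(t^{1/5})$, and for small data if $\tau(t)=o(t^{1/3})$. The velocities converge at the rate $\exp(-r\int_0^t(1+\tau)^{-3})$, uniformly in $N$; beyond the exponent $1/3$ they need not converge. For the potential $(1+s^2)^{-\beta}$ with $0<\beta<1/2$ and $\tau(t)=(1+t)^\alpha$ with $0<\alpha<1$, consensus is unconditional if $\alpha<(1-2\beta)/5$, and it can fail if $\alpha>1-2\beta$ and $N\ge4$.
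\end{abstract}

\section{Introduction}

Flocks of birds, teams of robots and groups of people exchanging opinions can reach a common behavior without any central authority. A standard description of this phenomenon is due to Cucker and Smale \cite{CS}. In their model, $N$ agents with positions $x_i(t)\in\R^d$ and velocities $v_i(t)\in\R^d$ obey
$$
\dot x_i=v_i,\qquad \dot v_i=\frac\lambda N\sum_{j\ne i}\psi(|x_i-x_j|)(v_j-v_i),
$$
where $\lambda>0$ and $\psi:[0,\infty)\to(0,1]$ is the potential. The dispersion of the group is measured by
$$
X(t)=\frac1{2N^2}\sum_{i,j}|x_i(t)-x_j(t)|^2,\qquad V(t)=\frac1{2N^2}\sum_{i,j}|v_i(t)-v_j(t)|^2 .
$$

\begin{Definition}
A solution \emph{converges to consensus} if $X$ is bounded and $V(t)\to0$ as $t\to\infty$. Consensus is \emph{unconditional} if this holds for all initial data.
\end{Definition}

For the classical potential
\begin{equation}\label{CSpot}
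\psi(s)=(1+s^2)^{-\beta},
\end{equation}
consensus is unconditional when $\beta\le1/2$ (see \cite{CS,HL}).

\paragraph{Cucker-Smale with unbounded delays.}
Pignotti and Tr\'elat \cite{PT} considered agents that know their own velocity exactly but receive all other information with a delay $\tau(t)\ge0$. With $g(t)=t-\tau(t)$, their system reads
\begin{equation}\label{model}
\boxed{\ \dot x_i(t)=v_i(t),\qquad \dot v_i(t)=\frac\lambda N\sum_{j\ne i}a_{ij}(g(t))\big(v_j(g(t))-v_i(t)\big),\qquad t>0.\ }
\end{equation}
The weights $a_{ij}$ are continuous with values in $(0,1]$, the main case being
\begin{equation}\label{sym}
a_{ij}(t)=\psi(|x_i(t)-x_j(t)|).
\end{equation}
We ask how fast the delay may grow without destroying consensus. Throughout, $N\ge3$, $\tau$ is continuous, $\tau(t)=o(t)$, and there is $M\ge1$ such that
\begin{equation}\label{H}
\tau\text{ is }C^2\text{ and }\ t|\tau'(t)|+t^2|\tau''(t)|\le M\tau(t)\quad\text{on the set }\{t>0:\tau(t)>M\}.
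\end{equation}
Every bounded delay satisfies \eqref{H}, because the set is empty for large $M$. So do $(1+t)^\alpha$ and $(1+t)^\alpha(2+\sin\log(1+t))$. Continuous initial data are prescribed on $[\min g,0]$, and $D_0$ denotes the diameter of the set of all initial velocities. For weights \eqref{sym} with $\psi$ Lipschitz, the solution is unique and global, since the velocities remain bounded (Lemma \ref{basic}).

When the delay is large, the velocity profile on one delay interval can be copied almost unchanged onto the next, so the group may oscillate for a very long time. Since the sums $\sum_{j\ne i}a_{ij}$ depend on $i$, this oscillation creates velocity differences, which in turn modify the weights. Controlling this loop is the main difficulty.

\paragraph{State of the art.}
We distinguish three groups of results.

The first requires small delays. The main theorem of \cite{PT} (Theorem 2.1 there) gives exponential decay of $V$ under the structural assumption \eqref{structural} below, provided that $|\tau'|\le c<1$, $\tau\le\bar\tau$, and $\bar\tau^2e^{\bar\tau}$ is below an explicit threshold. Smallness conditions also appear in \cite{CH,CL,DHK}.

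The second allows any bounded delay. Haskovec \cite{Has} treated normalized weights. For the weights $\psi(|x_i(t)-x_j(g(t))|)$, Rodriguez Cartabia \cite{RC} proved unconditional consensus for every constant delay and $\beta\le1/2$. Continelli \cite{Con} extended this to bounded time-varying delays; see \cite{CCP} for networks with communication failures. The decay rates in \cite{RC,Con} are exponentially small in $\bar\tau$, so iterating those estimates gives no convergence for delays growing faster than logarithmically.

The third concerns unbounded delays in other settings: scalar linear equations \cite{dB}, linear consensus with constant coefficients \cite{LLC}, and memory kernels with exponential decay \cite{PW}. With a finite communication speed the delays are not bounded a priori, but they are shown to be bounded in the proof of flocking \cite{HRC}. We know of no consensus result for \eqref{model}--\eqref{sym} with a nonconstant potential and a delay growing like a power of $t$.

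\paragraph{Framework and structure of the paper.}
For the weights \eqref{sym}, let $L(t)$ be the Laplacian matrix, defined by $(L\mathbf v)_i=\frac\lambda N\sum_{j\ne i}a_{ij}(v_i-v_j)$. Its smallest positive eigenvalue $\mu(t)$ is the Fiedler number. The structural assumption of \cite{PT} is
\begin{equation}\label{structural}
\mu(t)\ge\gamma>0\qquad\text{for all }t>0 .
\end{equation}

Section \ref{S2} keeps \eqref{structural}, for a Lipschitz potential with a limit at infinity, and replaces small delays by delays $o(t^{1/5})$ satisfying \eqref{H}. For small data, $o(t^{1/3})$ is enough. This is Theorem \ref{main}, which also covers a class of nonsymmetric weights. In place of a Lyapunov functional for the velocities, the proof uses the Fisher information of an adjoint Markov chain.

Section \ref{S3} removes \eqref{structural} for the potential \eqref{CSpot}. For each $\beta\in(0,1/2)$, Theorem \ref{uncond} gives unconditional consensus for delays satisfying \eqref{H} and growing slower than an explicit power of $t$.

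Section \ref{S4} gives examples that limit possible improvements, and Section \ref{S5} lists what remains open.

\section{Consensus under the structural assumption}\label{S2}

\subsection{The main result}

We write $w_i=v_i-\frac1N\sum_jv_j$, so that
$$V=\frac1N\sum_i|w_i|^2=\min_{v\in\R^d}\frac1N\sum_i|v_i-v|^2 .$$

\begin{Theorem}\label{main}
Let $N\ge3$ and let $\tau$ satisfy \eqref{H}. Consider a solution of \eqref{model} along which one of the following holds:
\begin{itemize}
\item[(a)] the weights are given by \eqref{sym}, $\psi$ is Lipschitz and has a limit at infinity, and \eqref{structural} holds;
\item[(b)] the weights, symmetric or not, are locally Lipschitz on $[0,\infty)$ and satisfy
\begin{equation}\label{gen}
a_{ij}\ge a_*>0,\qquad |\dot a_{ij}|\le K\big(|w_i|+|w_j|+\sqrt V\big)\qquad\text{a.e. on }(0,\infty).
\end{equation}
\end{itemize}
There is $\varepsilon_0>0$ such that, if
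$$
\tau(t)=o(t^{1/5}),\qquad\text{or if}\qquad \tau(t)=o(t^{1/3})\ \text{ and }\ D_0\le\varepsilon_0,
$$
then the solution converges to consensus and, for some $v_\infty\in\R^d$,
\begin{equation}\label{rate}
\sqrt{V(t)}\le\max_i|v_i(t)-v_\infty|\le C\exp\Big(-r\int_0^t\frac{ds}{(1+\tau(s))^3}\Big),\qquad t\ge0 .
\end{equation}
The rate $r>0$ depends only on $\lambda$, $M$, and on $(\psi,\gamma)$ or $(a_*,K)$. In addition, $\varepsilon_0$ depends on $\tau$, and $C$ on $\tau$ and $D_0$. None of these constants depends on $N$.
\end{Theorem}

\begin{Remark}
For a bounded delay, \eqref{rate} is an exponential decay, with no condition on the size of $\tau$ or on $\tau'$. For $\tau(t)=(1+t)^\alpha$ it has the form $C\exp(-ct^{1-3\alpha})$. The hypotheses in case (a) that are absent from \cite[Theorem 2.1]{PT} are $N\ge3$ and the two conditions on $\psi$, which hold for every nonincreasing Lipschitz potential. After rescaling $\lambda$, case (b) contains the weights $N\psi(|x_i-x_j|)/\sum_k\psi(|x_i-x_k|)$ of \cite{MT}, for $\psi$ Lipschitz and bounded away from zero. These weights are the nonsymmetric example of \cite[Section 3]{PT}.
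\end{Remark}

\subsection{Proof of Theorem \ref{main}}

\begin{Lemma}\label{fiedler}
Assumption (a) implies (b), with $a_*$ and $K$ depending only on $\psi$ and $\gamma/\lambda$.
\end{Lemma}

\begin{proof}
Take for $K$ the Lipschitz constant of $\psi$. If $\psi$ has a positive limit, take $a_*=\inf\psi$. Otherwise, put $\vartheta=\gamma/\lambda$ and choose $R$ with $\psi\le\vartheta/4$ on $[R,\infty)$. At a given time, join two agents if their distance is less than $R$.

Testing \eqref{structural} on the indicator vector of a nonempty proper subset $\mathcal A$ shows that the mean of $a_{ij}$ over $\mathcal A\times\mathcal A^c$ is at least $\vartheta$. Hence the graph is connected, and each degree is at least $\frac34\vartheta(N-1)\ge\vartheta N/2$. On a shortest path, the vertices number $0,3,6,\dots$ have disjoint neighborhoods. So the graph has diameter at most $6/\vartheta$, and we can take $a_*=\min_{[0,6R/\vartheta]}\psi$.
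\end{proof}

Up to and including Lemma \ref{flat}, we use only that the weights lie in $(0,1]$ and are locally Lipschitz on $[0,\infty)$. Set
$$
D(t)=\operatorname{diam}\{v_i(t'):t'\ge t,\ 1\le i\le N\},\qquad h(t)=\max(\tau(t),M).
$$
The function $D$ is nonincreasing. By \eqref{H}, $h$ is locally Lipschitz on $(0,\infty)$ with $t|h'|\le Mh$. Therefore
\begin{equation}\label{slow}
e^{-1/8}\le h(t)/h(T)\le e^{1/8}\qquad\text{for }T\le t\le T+T/(8M).
\end{equation}
As $h(t)=o(t)$, we can fix $T_*>0$ such that $t-h(t)$ is positive and increasing for $t\ge T_*$.

We shall use the following comparison principle. Suppose that $\dot f_i\le-c_if_i+\sum_jc_{ij}\,f_j\circ g$ a.e. on $[t_-,t_+]$, with bounded nonnegative coefficients, and that $f_i\le0$ on $[\min_{[t_-,t_+]}g,\,t_-]$. Then $f_i\le0$ on $[t_-,t_+]$. This follows from Gronwall's lemma, applied to the running maximum of the positive parts of the $f_i$.

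The first lemma is a version of the known estimates for bounded delays \cite{RC,Con}.

\begin{Lemma}\label{basic}
We have $D(0)\le D_0$. Moreover, let $T\ge T_*$.
\begin{itemize}
\item[(i)] If $h(T)\le\bar h\le T$, then $D(T-\bar h)$ is the diameter of the set of velocities attained on $[T-\bar h,T]$.
\item[(ii)] If $h\le\bar h$ and all $a_{ij}\ge\varepsilon$ on $[T,T+3\bar h]$, then
$D(T+2\bar h)\le\big(1-\frac13\lambda\varepsilon\bar he^{-2\lambda\bar h}\big)D(T)$.
\end{itemize}
\end{Lemma}

\begin{proof}
By comparison, a closed half-space containing all the initial velocities contains all later ones. The same holds starting from $[T-\bar h,T]$, because $g\ge T-\bar h$ on $[T,\infty)$. This proves the first claim and (i).

For (ii), fix a unit vector $e$. Choose $m$ so that all $f_j=\langle v_j,e\rangle-m$ lie in $[0,D(T)]$ after time $T$. On $[T+\bar h,T+3\bar h]$ we have $\dot f_i\ge-\lambda f_i+\frac{\lambda\varepsilon}N\sum_{j\ne i}f_j\circ g$, and the functions $D(T)-f_j$ satisfy the same inequalities. Thus, for all $i,k$ and $t,t'\in[T+2\bar h,T+3\bar h]$,
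$$
f_i(t)+D(T)-f_k(t')\ge\frac{\lambda\varepsilon}Ne^{-2\lambda\bar h}\int_{T+\bar h}^{T+2\bar h}\sum_{j\ne i,k}D(T)\,ds\ge\frac13\lambda\varepsilon\bar he^{-2\lambda\bar h}D(T).
$$
We conclude by (i).
\end{proof}

\paragraph{The adjoint chain.}
Put $C_0=3+16\lambda$. Given $T\ge T_*$, we abbreviate $h=h(T)$ and $D=D(T)$. We call $(T,S)$ \emph{admissible} if
$$
h\ge2M,\qquad S\ge48h,\qquad C_0hS\le T/(8M).
$$
For such a pair, set $\bar n=\lceil4(1+2\lambda S)\rceil$ and $T'=T+S+2h(\bar n+1)$. Then $T'\le T+C_0hS$. By \eqref{H} and \eqref{slow}, on $[T,T']$ we have
$$
M<\tau\le2h,\qquad |\tau'|+T|\tau''|\le\frac{2Mh}T\le\frac1{8(\bar n+1)} .
$$
For $0\le s\le S$ and $0\le n\le\bar n+1$, let $t_n(s)=g^n(T'-s)$, where $g^n$ is the $n$-th iterate of $g$. These times lie in $[T,T']$. The functions $\omega_n=-t_n'=\prod_{m<n}g'(t_m)$ satisfy
$$
1/2\le\omega_n\le2,\qquad|\omega_n'|/\omega_n\le1/T .
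$$
Define $u_i^n(s)=v_i(t_n(s))$ and, for $n<\bar n$ and $j\ne i$,
$$
\rho^n_{ij}(s)=\frac\lambda N\omega_n(s)\,a_{ij}(t_{n+1}(s)).
$$
Then \eqref{model} becomes
\begin{equation}\label{back}
(u_i^n)'=-\sum_{j\ne i}\rho_{ij}^n\,(u_j^{n+1}-u_i^n),\qquad n<\bar n .
\end{equation}

Consider the Markov chain on the states $y=(i,n)$, $0\le n\le\bar n$, which jumps from $y=(i,n)$ to $z=(j,n+1)$, $j\ne i$, at rate $\rho_{yz}=\rho_{ij}^n$. There are no other jumps, so the level $\bar n$ is absorbing. We use the notations $p_y$ and $p_i^n$ interchangeably, and sums over $y,z$ run over the possible jumps. The law of the chain solves
$$
p_y'=q_y-\nu_yp_y,\qquad\text{where}\quad q_z=\sum_yp_y\rho_{yz},\quad \nu_y=\sum_z\rho_{yz}\le2\lambda .
$$
We start from the probability vector with $p_i^n(0)$ proportional to $2^{-n}$, so that $p>0$ on $[0,S]$. The mean level never exceeds $1+2\lambda S$. By Markov's inequality,
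\begin{equation}\label{mass}
\sum_{n<\bar n}\sum_ip_i^n(s)\ge\frac34,\qquad0\le s\le S.
\end{equation}
Finally, let
$$
G_i(t)=\frac\lambda N\sum_{j\ne i}a_{ij}(g(t))|v_j(g(t))-v_i(t)|^2,\qquad\Gamma_y=\sum_z\rho_{yz}|u_z-u_y|^2,
$$
so that $\Gamma_i^n=\omega_nG_i(t_n)$ for $n<\bar n$.

\begin{Lemma}\label{energy}
We have $\int_0^S\sum_yp_y\Gamma_y\,ds\le D^2$.
\end{Lemma}

\begin{proof}
By \eqref{back},
$$
\frac d{ds}\sum_{n<\bar n}\sum_ip_i^n|u_i^n-v_1(T)|^2=\sum_yp_y\Gamma_y-\sum_jq_j^{\bar n}|u_j^{\bar n}-v_1(T)|^2 .
$$
Integrate, using $|u_y-v_1(T)|\le D$, $q_j^{\bar n}=(p_j^{\bar n})'$ and $\sum_yp_y(S)=1$.
\end{proof}

To exploit this bound we need to know that $p$ does not decrease quickly. Set $\sigma_y=p_y'/p_y$, $\sigma_y^-=\max(-\sigma_y,0)$ and $\kappa_{yz}=\rho_{yz}'/\rho_{yz}$, and define
$$
I=\sum_yp_y\sigma_y^2,\qquad Q_y=\frac{p_y(\sigma_y^-)^4}{\nu_y},\qquad A_y=p_y\sum_z\rho_{yz}\kappa_{yz}^2,
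$$
with $Q_y=0$ on the level $\bar n$. Write $Q=\sum_yQ_y$ and $A=\sum_yA_y$. Since $\sigma_y^-\le\nu_y$, the function $Q$ is bounded. Our choice of $p(0)$ gives $I(0)\le16\lambda^2$. The quantity $I$ is the Fisher information with respect to time; its evolution for jump processes, which is the first step below, is computed in \cite{ID}.

\begin{Lemma}\label{fisher}
We have
\begin{equation}\label{F}
\int_0^SQ\le320\lambda^2+50\int_0^SA,\qquad\int_{S/2}^SQ\le\frac{160\lambda}S+90\int_0^SA .
\end{equation}
\end{Lemma}

\begin{proof}
Put $e_{yz}=\sigma_y+\kappa_{yz}-\sigma_z$, $E_z=\sum_yp_y\rho_{yz}e_{yz}^2$ and $E=\sum_zE_z$. The function $\sigma_z=q_z/p_z-\nu_z$ is Lipschitz, and a.e.
\begin{equation}\label{sigma}
p_z\sigma_z'=\sum_yp_y\rho_{yz}e_{yz}-p_z\nu_z' .
\end{equation}
It follows that
$$
I'=\sum_{y,z}p_y\rho_{yz}\big(\sigma_z^2-\sigma_y^2+2\sigma_ze_{yz}-2\sigma_y\kappa_{yz}\big)=A-E .
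$$

Next let $F_y=p_y(\sigma_y^-)^3/\nu_y$ below the level $\bar n$, and $F=\sum_yF_y$, so that $0\le F\le I$. Where $\sigma_y<0$ we have $q_y\le\nu_yp_y$. There, \eqref{sigma} and the Cauchy-Schwarz inequality give
$$
p_y|\nu_y'|\le\sqrt{\nu_yp_yA_y},\qquad p_y|\sigma_y'|\le\sqrt{\nu_yp_y}\,\big(\sqrt{E_y}+\sqrt{A_y}\big).
$$
Using $\sigma_y^-\le\nu_y$, we get
$$
F_y'=-Q_y-\frac{3(\sigma_y^-)^2p_y\sigma_y'}{\nu_y}-\frac{(\sigma_y^-)^3p_y\nu_y'}{\nu_y^2}\le-Q_y+3\sqrt{Q_yE_y}+4\sqrt{Q_yA_y}\le-\frac{Q_y}2+9E_y+16A_y .
$$
Hence $(9I+F)'\le-Q/2+25A$, and
\begin{equation}\label{s0}
\int_{s_0}^SQ\le20I(s_0)+50\int_0^SA,\qquad0\le s_0\le S .
\end{equation}
The choice $s_0=0$ gives the first estimate.

For the second, note that $I=\sum_yp_y'\sigma_y=\sum_{y,z}p_y\rho_{yz}(\kappa_{yz}-e_{yz})$. Thus $I^2\le4\lambda(A+E)$, and $I'\le2A-I^2/(4\lambda)$. The function $f(s)=I(s)-2\int_0^sA$ then satisfies $f'\le-\max(f,0)^2/(4\lambda)$, whence $f(s)\le4\lambda/s$. Now apply \eqref{s0} with $s_0=S/2$.
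\end{proof}

With $b_{ij}^n=|\dot a_{ij}/a_{ij}|(t_{n+1})$, we have $|\kappa_{ij}^n|\le1/T+2b_{ij}^n$. Since $S\le T$,
\begin{equation}\label{AB}
\int_0^SA\le\frac{4\lambda}S+8\int_0^SB,\qquad\text{where}\quad B=\sum_{n<\bar n}\sum_{i\ne j}p_i^n\rho_{ij}^n(b_{ij}^n)^2 .
\end{equation}
We would like to bound $\int B$ by Lemma \ref{energy}. However, $b_{ij}^n$ involves $u_i^{n+1}$, which does not appear in $\Gamma_i^n$. We therefore have to compare $p_i^n$ with the masses of other agents, and we do so through the inflows $q$. For $H\ge1$ and $H+1\le s\le S$, let
$$
m_y(s)=\int_{s-H-1}^sq_y,\qquad\tilde Q_y(s)=\int_{s-H-1}^{s-H}Q_y .
$$
Note that $\int_{H+1}^S\tilde Q_y\le\int_0^SQ_y$.

\begin{Lemma}\label{renew}
We have $p_y(s)\ge e^{-2\lambda(H+1)}m_y(s)$. If $\nu_y\ge\delta>0$ on $[s-H-1,s]$, then
$$
p_y(s)\le(1+2/\delta)\,m_y(s)+16\,\delta^{-3}e^{-\delta H}\tilde Q_y(s).
$$
\end{Lemma}

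\begin{proof}
Variation of constants gives the lower bound. It also gives $p_y(s)\le e^{-\delta H}p_y(s')+m_y(s)$ for $s'\in[s-H-1,s-H]$. At $s'$, either $q_y\ge\nu_yp_y/2$ or $\sigma_y^-\ge\nu_y/2$. In both cases $p_y\le2q_y/\delta+16Q_y/\delta^3$. It remains to average over $s'$.
\end{proof}

The next lemma turns a bound on $Q$ into information on the velocities.

\begin{Lemma}\label{flat}
Suppose that $\lambda(12h)^4\int_{S/2}^SQ\le S$. Then there are an agent $i$ and an interval $J=[t^*,t^*+6h]\subset[T,T']$, with $g\circ g\ge T$ on $J$, such that
\begin{equation}\label{flatest}
\int_JG_i\le\frac{768\,hD^2}S,\qquad\max_J|v_i-v_i(t^*)|\le\eta:=\frac{70\sqrt\lambda\,hD}{\sqrt S}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $\ell=12h\le S/4$ and $\underline p_y(s)=\min_{[s,s+\ell]}p_y$. In this proof $y$ ranges over the states below the level $\bar n$. From $p_y(s)^{1/4}\le\underline p_y(s)^{1/4}+\frac14\int_s^{s+\ell}p_y^{1/4}\sigma_y^-$ and H\"older's inequality, we get
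$$
p_y(s)\le8\underline p_y(s)+\frac{\lambda\ell^3}{16}\int_s^{s+\ell}Q_y .
$$
Sum over $y$ and integrate over $[S/2,3S/4]$. By \eqref{mass} and the hypothesis, $\int_{S/2}^{3S/4}\sum_y\underline p_y\ge S/64$. On the other hand, Lemma \ref{energy} gives
$$
\int_{S/2}^{3S/4}\sum_y\underline p_y(s)\Big(\int_s^{s+\ell}\Gamma_y\Big)ds\le\ell D^2 .
$$
Hence $\int_s^{s+\ell}\Gamma_i^n\le64\ell D^2/S$ for some $s$, some $i$ and some $n<\bar n$. This integral equals that of $G_i$ over $t_n([s,s+\ell])$, an interval of length at least $6h$. Choose $J$ inside it, and recall that $t_{n+2}\ge T$. The second estimate follows from $|\dot v_i|^2\le\lambda G_i$.
\end{proof}

From here to the end of the section we assume \eqref{gen} and fix $\bar D\ge1$. The constants $C,c>0$ depend only on $\lambda,M,a_*,K,\bar D$, and $C_H,c_H$ may also depend on $H$.

\begin{Lemma}\label{Qbound}
If $(T,S)$ is admissible and $D\le\bar D$, then $\int_{S/2}^SQ\le C(D^2+1/S)$.
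\end{Lemma}

\begin{proof}
By \eqref{gen}, we have $b_{ij}^n\le CD$ and $\sum_{i\ne j}(b_{ij}^n)^2\le CN^2V(t_{n+1})$. Also $\nu_y\ge\delta:=\lambda a_*/3$ below the level $\bar n$. Fix $s\ge H+1$ and $n<\bar n$. Lemma \ref{renew} gives
\begin{equation}\label{B1}
\sum_{i\ne j}p_i^n\rho_{ij}^n(b_{ij}^n)^2\le C\,NV(t_{n+1})\max_im_i^n+CD^2e^{-\delta H}\sum_i\tilde Q_i^n .
\end{equation}
We claim that
\begin{equation}\label{claim}
NV(t_{n+1})\max_im_i^n\le C_H\sum_kp_k^n\Gamma_k^n .
\end{equation}
For $n=0$ the left-hand side vanishes. For $n\ge1$, put $\pi_l=\frac\lambda N\int_{s-H-1}^sp_l^{n-1}$ and $\Pi=\sum_l\pi_l$. Then
$$\tfrac12a_*(\Pi-\pi_k)\le m_k^n\le2\Pi\qquad\text{for all }k.$$
The set $\mathcal G=\{k:\pi_k\le\Pi/2\}$ has at least $N-1\ge2$ elements, and $p_k^n\ge c_H\Pi$ for $k\in\mathcal G$ by Lemma \ref{renew}.

Let $W_k=\sum_{j\ne k}|u_j^{n+1}-u_k^n|^2$, so that $\Gamma_k^n\ge cW_k/N$. Given $k\ne k'$, choose a third agent $l$ and write
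$$
u_k^{n+1}-u_k^n=(u_k^{n+1}-u_{k'}^n)+(u_{k'}^n-u_l^{n+1})+(u_l^{n+1}-u_k^n).
$$
This shows that $NV(t_{n+1})\le\sum_j|u_j^{n+1}-u_k^n|^2\le4(W_k+W_{k'})$. Averaging over the pairs in $\mathcal G$ gives $\sum_{k\in\mathcal G}W_k\ge\frac{N-1}8NV(t_{n+1})$, and \eqref{claim} follows.

For $s\le H+1$ we simply use $B\le CD^2$. Combining \eqref{AB}, \eqref{B1}, \eqref{claim} and Lemma \ref{energy}, we obtain
\begin{equation}\label{loop}
\int_0^SA\le\frac{4\lambda}S+C_HD^2+CD^2e^{-\delta H}\int_0^SQ .
\end{equation}
Fix $H$ so that $C\bar D^2e^{-\delta H}\le1/100$. The first estimate in \eqref{F} then yields $\int_0^SQ\le C$. Returning to \eqref{loop}, we find $\int_0^SA\le C(D^2+1/S)$. The second estimate in \eqref{F} completes the proof.
\end{proof}

\begin{Lemma}\label{half}
Let $\Theta(T)=h(T)^3+h(T)^5D(T)^2$. There is $C_1$, depending only on $\lambda,M,a_*,K,\bar D$, such that
$$
D\big(T+C_1\Theta(T)\big)\le\tfrac12D(T)
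$$
whenever $T\ge T_*$, $D(T)\le\bar D$ and $C_1\Theta(T)\le T/(8M)$.
\end{Lemma}

\begin{proof}
Let $h_0=\max\{2M,(\log8)/(\lambda a_*)\}$. If $h\le h_0$, apply Lemma \ref{basic}(ii) a fixed number of times with $\bar h=2h_0$ and $\varepsilon=a_*$. For $C_1$ large this is allowed by \eqref{slow}, since $\Theta\ge1$.

If $h>h_0$, take $S=C_2(h^2+h^4D^2)$, with $C_2\ge48$ and $C_1\ge C_0C_2$. The pair $(T,S)$ is admissible, $T'\le T+C_1\Theta(T)$, and $h^4(D^2+1/S)\le2S/C_2$. For $C_2$ large, Lemma \ref{Qbound} therefore allows us to apply Lemma \ref{flat}. Put $v^*=v_i(t^*)$. For $t\in[t^*+2h,t^*+6h]$ we have $g(t)\in J$, so
$$
\frac1N\sum_j|v_j(g(t))-v^*|\le\eta+\sqrt{\frac{G_i(t)}{\lambda a_*}} .
$$
On this interval, every agent $k$ thus satisfies
$$
\frac d{dt}|v_k-v^*|\le-\frac{\lambda a_*}2|v_k-v^*|+\lambda\eta+\sqrt{\lambda G_i/a_*}\qquad\text{a.e.}
$$
Integrating and using \eqref{flatest}, we get on $[t^*+4h,t^*+6h]$
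$$
|v_k-v^*|\le De^{-\lambda a_*h}+\frac{2\eta}{a_*}+\frac1{a_*}\Big(\int_JG_i\Big)^{1/2}\le\frac D8+\frac{CD}{\sqrt{C_2}}\le\frac D4,
$$
if $C_2$ is large. Lemma \ref{basic}(i) gives $D(T')\le D/2$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
By Lemma \ref{fiedler} we may assume (b). Let $C_1^*$ and $C_1$ be the constants of Lemma \ref{half} for $\bar D=1$ and for $\bar D=\max(D_0,1)$. The lemma stays true when its constant is increased, so we may suppose $C_1\ge C_1^*$. Choose $T_0\ge T_*$ such that
\begin{equation}\label{start}
16MC_1h(t)^3\le t\quad\text{for }t\ge T_0,\qquad16MC_1h(T_0)^5D_0^2\le T_0 .
\end{equation}
If $\tau=o(t^{1/5})$, every large $T_0$ will do. If $\tau=o(t^{1/3})$, fix $T_0$ by the first condition with $C_1=C_1^*$, and choose $\varepsilon_0\le1$ so that the second holds for $D_0\le\varepsilon_0$.

Define $T_{m+1}=T_m+C_1\Theta(T_m)$. At each step where Lemma \ref{half} applies, $D$ is at least halved, while $h$ grows by a factor at most $e^{1/8}$. So $h^5D^2$ does not increase, and by \eqref{start} the lemma applies at the next step. Moreover $hD$ decreases geometrically. Hence $hD\le1$ after a number of steps, and at a time, that are bounded independently of $N$.

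From then on $D\le1$ and $\Theta\le2h^3$ at the times $T_m$, and we continue the iteration with $C_1^*$ in place of $C_1$. Since $h\le M(1+\tau)$, each further step satisfies
$$
\int_{T_m}^{T_{m+1}}\frac{dt}{(1+\tau)^3}\le2e^{3/8}M^3C_1^*\le3M^3C_1^* .
$$
Thus $D(t)$ is bounded by the right-hand side of \eqref{rate}, with $r=(\log2)/(3M^3C_1^*)$. As $(1+\tau)^3=o(t)$, this bound decays faster than any power of $t$. So the velocities have a common limit $v_\infty$, with $|v_i(t)-v_\infty|\le D(t)$. Since $D$ is integrable, $X$ is bounded.
\end{proof}

\section{Unconditional consensus for the Cucker-Smale potential}\label{S3}

\subsection{The main result}

Assumption \eqref{structural} is a condition on the unknown solution. For the potential \eqref{CSpot} with $\beta<1/2$ it can be dropped, at the price of a slower growth of the delay.

\begin{Theorem}\label{uncond}
Let $N\ge3$, and let the weights be given by \eqref{sym} and \eqref{CSpot} with $0<\beta<1/2$. Assume that $\tau$ satisfies \eqref{H} and that $\tau(t)=O(t^\alpha)$, where
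\begin{equation}\label{alpha0}
0<\alpha<\alpha_0(\beta):=\min\Big\{\frac1{5+8\beta},\ \frac{1-2\beta}{5-6\beta}\Big\}.
\end{equation}
Then every solution of \eqref{model} converges to consensus and satisfies \eqref{rate}, with constants $C,r>0$ that may now depend on $N$ and on the solution.
\end{Theorem}

\begin{Remark}
We have $\alpha_0(\beta)\ge(1-2\beta)/5$. By Proposition \ref{noflock}, for $N\ge4$ the number $\alpha_0(\beta)$ cannot be replaced by one larger than $1-2\beta$.
\end{Remark}

\subsection{Proof of Theorem \ref{uncond}}

In this section, constants may depend on $N,\lambda,\beta,\tau$ and the solution, but not on $T$ or $S$. The distances $|x_i-x_j|$ are $D_0$-Lipschitz for $t\ge0$, hence $O(t)$. We shall use
\begin{equation}\label{psi}
\psi(s)\asymp(1+s)^{-2\beta},\qquad|\psi'(s)|\le\frac{2\psi(s)}{1+s},\qquad\psi(s+s')\ge\tfrac12\psi(s)\psi(s').
\end{equation}
By \eqref{alpha0}, which also implies $2\alpha+2\beta<1$, we can fix $\chi$ and $\theta$ such that
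\begin{equation}\label{exps}
\chi>\max\Big\{2\alpha,\frac\alpha{1-2\beta}\Big\},\qquad\max\{4\alpha+4\beta\chi,\ \alpha+2\beta\}<\theta<1-\alpha .
\end{equation}
Put $R_T=T^\chi$. The proof of Lemma \ref{Qbound} relied on a third agent. We first show that, if no third agent is nearby, the weight of a pair is almost constant.

\begin{Lemma}\label{pair}
For $T$ large, $t\in[T,2T]$ and $i\ne j$, at least one of the following holds at time $t$:
\begin{itemize}
\item[(i)] $|\dot a_{ij}|/a_{ij}\le C/R_T$;
\item[(ii)] $|x_j-x_i|\le R_T$, and $|x_k-x_i|\le R_T$ for some $k\ne i,j$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $\Delta=v_i-v_j$ and $\xi=|x_i(t)-x_j(t)|$. By \eqref{psi}, $|\dot a_{ij}|/a_{ij}\le2|\Delta(t)|/(1+\xi)$. We may therefore assume that $\xi<R_T/4$ and that
$$R:=\min_{k\ne i,j}|x_k(t)-x_i(t)|>R_T .$$
Set $\bar h=\max_{[0,2T]}h\le CT^\alpha$, $\varepsilon=\frac\lambda N\psi(2R)$ and $\zeta=c\varepsilon/\bar h$. Here $c$ is so small that $\zeta\bar h\le1$ and
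\begin{equation}\label{zeta}
\zeta+\lambda(e^{\zeta\bar h}-1)\le\varepsilon/2 .
\end{equation}
Let $\ell=\zeta^{-1}\log R\ge\bar h$. By \eqref{exps}, $\ell/R\le CT^\alpha R^{2\beta-1}\log R$ tends to $0$ as $T\to\infty$, uniformly in $R\ge R_T$. In particular $\ell=o(T)$, since $R\le CT$. So, throughout $[t-2\ell,t]$, every other agent is at distance at least $R/2$ from both $x_i$ and $x_j$, and one of them is within $2R$ of $x_j$.

Since $a_{ij}=a_{ji}$, and with all weights evaluated at the delayed time,
$$
\dot\Delta=-\frac\lambda Na_{ij}(\Delta+\Delta\circ g)-\frac\lambda N\sum_{k\ne i,j}a_{jk}\,\Delta+\frac\lambda N\sum_{k\ne i,j}(a_{ik}-a_{jk})(v_k\circ g-v_i).
$$
We have $|\psi'|\le C\varepsilon/R$ on $[R/2,\infty)$. Writing $a=\frac\lambda Na_{ij}\circ g\le\lambda$, we deduce that, a.e. on $[t-\ell,t]$,
\begin{equation}\label{hal}
\frac d{dt'}|\Delta|\le-(a+\varepsilon)|\Delta|+a|\Delta\circ g|+\frac{C_3\varepsilon}R\,|x_i-x_j|\circ g .
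\end{equation}
We now argue as for Halanay's inequality \cite{Hal}. Let $Z$ be the maximum of $|\Delta(t')|e^{-\zeta(t-t')}$ over $[t-\ell-\bar h,t]$. Then
$$|x_i-x_j|(g(t'))\le(\xi+3Z/\zeta)\,e^{\zeta(t-t')}\qquad\text{for }t'\in[t-\ell,t].$$
Put $Z'=R^{-1}\big(D_0+2C_3(\xi+3Z/\zeta)\big)$. By \eqref{zeta}, the function $t'\mapsto Z'e^{\zeta(t-t')}$ is a supersolution of \eqref{hal}. It is at least $D_0$ for $t'\le t-\ell$. By comparison, $Z\le Z'$. Since $R\zeta\to\infty$, we conclude that $|\Delta(t)|\le Z\le C(1+\xi)/R$, which gives (i).
\end{proof}

\begin{Lemma}\label{Qbound2}
If $(T,S)$ is admissible and $T$ is large, then $\int_0^SQ\le C(R_T^{4\beta}+SR_T^{-2})$.
\end{Lemma}

\begin{proof}
Fix $s\ge H+1$ and $y=(i,n)$ with $n<\bar n$. Let $\xi$ be the distance from agent $i$ to its nearest neighbor at time $t_{n+1}(s)$. Then $\nu_y(s)\le2\lambda\psi(\xi)$ and $b_{ij}^n(s)\le2D_0/(1+\xi)$ for all $j\ne i$. Moreover,
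$$
\nu_y\ge\delta:=\frac\lambda{2N}\psi(\xi+4D_0H)\qquad\text{on }[s-H-1,s].
$$
The quantity $\psi(\xi)(1+\xi)^{-2}\delta^{-3}e^{-\delta H}$ is at most $CH^{4\beta-2}$ if $\xi\ge H$, and at most $CH^{6\beta}\exp(-cH^{1-2\beta})$ if $\xi\le H$, with constants independent of $H$. Since $\beta<1/2$, we can fix $H$, independently of $T,S,s,y$, so that
$$16\,\delta^{-3}e^{-\delta H}\sum_{j\ne i}\rho_{ij}^n(b_{ij}^n)^2\le\frac1{800}.$$
For this $H$, \eqref{psi} gives $\nu_y(s)(1+2/\delta)\le C$. Let $\mathcal J$ be the set of $j$ for which Lemma \ref{pair}(ii) holds at time $t_{n+1}(s)$. By Lemmas \ref{pair} and \ref{renew},
\begin{equation}\label{B2}
p_i^n\sum_{j\ne i}\rho_{ij}^n(b_{ij}^n)^2\le\frac{Cp_i^n}{R_T^2}+\frac{\tilde Q_i^n}{800}+Cm_i^n\sum_{j\in\mathcal J}|u_i^{n+1}-u_j^{n+1}|^2 .
\end{equation}

The last term vanishes for $n=0$. Let $n\ge1$ and $j\in\mathcal J$, and let $k$ be the third agent given by Lemma \ref{pair}(ii). For $s'\in[s-H-1,s]$, the times $t_n(s')$ and $t_{n+1}(s)$ differ by at most $2h+2(H+1)=o(R_T)$. So at time $t_n(s')$ the agents $j$ and $k$ are within $2R_T$ of agent $i$. Every agent is distinct from $j$ or from $k$, and hence \eqref{psi} gives $q_j^n+q_k^n\ge cR_T^{-2\beta}q_i^n$ on $[s-H-1,s]$. By Lemma \ref{renew}, at time $s$,
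$$
p_i^n\ge c\,m_i^n,\qquad\max(p_j^n,p_k^n)\ge cR_T^{-2\beta}m_i^n .
$$
For each ordering $(l,l',l'')$ of $\{i,j,k\}$, the triangle inequality through $u_l^n$ shows that $\Gamma_l^n\ge cR_T^{-2\beta}|u_{l'}^{n+1}-u_{l''}^{n+1}|^2$. Therefore
$$
m_i^n|u_i^{n+1}-u_j^{n+1}|^2\le CR_T^{2\beta}m_i^n\min\{\Gamma_k^n,\ \Gamma_i^n+\Gamma_j^n\}\le CR_T^{4\beta}\sum_lp_l^n\Gamma_l^n .
$$
Insert this in \eqref{B2}, sum over $i$ and $n$, and use $B\le C$ on $[0,H+1]$. With \eqref{AB} and Lemma \ref{energy}, we obtain
$$
\int_0^SA\le C(R_T^{4\beta}+SR_T^{-2})+\frac1{100}\int_0^SQ .
$$
The first estimate in \eqref{F} completes the proof.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{uncond}]
We show that, for all large $T$,
\begin{equation}\label{half2}
D(T+CT^{\alpha+\theta})\le\tfrac12D(T).
\end{equation}
We may assume $D=D(T)>0$. On $[T,2T]$ all weights are at least $cT^{-2\beta}$. If $h(T)<2M$, then \eqref{half2} follows from $O(T^{2\beta})$ applications of Lemma \ref{basic}(ii) with $\bar h=4M$.

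Otherwise take $S=T^\theta$. By \eqref{exps} and Lemma \ref{Qbound2}, the pair $(T,S)$ is admissible and $h^4\int_0^SQ=o(S)$. Let $i$ and $J$ be given by Lemma \ref{flat}; then $\eta/D\to0$ as $T\to\infty$. For $j\ne i$, the function $f_j=|v_j\circ g-v_i|/D$ is $3\lambda$-Lipschitz on $J$, because $g\circ g\ge T$ there. By \eqref{flatest},
$$
\int_Jf_j^2\le CT^{2\beta+\alpha-\theta}\longrightarrow0 .
$$
As $|J|\ge1$, it follows that $\max_Jf_j\to0$. Since $g(J)$ contains $[t^*,t^*+4h]$, for $T$ large all the velocities on the latter interval are within $D/4$ of $v_i(t^*)$. Lemma \ref{basic}(i) gives \eqref{half2}.

Iterating \eqref{half2} yields $D(t)\le C\exp(-ct^{1-\alpha-\theta})$. So the mutual distances are bounded and \eqref{gen} holds. Since $\alpha<1/5$, Theorem \ref{main} gives \eqref{rate}.
\end{proof}

\begin{Remark}
The weights of \cite{RC,Con} are easier to handle. Replace $a_{ij}(g(t))$ by $\psi(|x_i(t)-x_j(g(t))|)$ in \eqref{model}, in $G_i$ and in the rates of the chain. Then $|\kappa_{yz}|\le C(h/T+|u_z-u_y|)$, so Lemmas \ref{energy} and \ref{fisher} give $\int_0^SQ\le C$ directly. The proof of \eqref{half2} then works with any $\theta$ such that $\max\{4\alpha,\alpha+2\beta\}<\theta<1-\alpha$. Hence, for this model with the potential \eqref{CSpot}, $N\ge3$ and \eqref{H}, consensus is unconditional if $\tau=O(t^\alpha)$ with $0<\alpha<\min\{1/5,\,1/2-\beta\}$.
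\end{Remark}

\section{Three examples}\label{S4}

The first two examples use the fact that a long delay acts as an inertia: it divides the effect of a force by $\tau$.

\begin{Lemma}\label{inertia}
Let $\tau>0$ and $g$ be nondecreasing, let $k>0$, and let $f\ge0$ be continuous and nonincreasing. Suppose that $\dot u\le k(u\circ g-u)+f$ on $(0,t_+)$ and $u\le0$ on $[-\tau(0),0]$. Then
$$
u\le\frac1k\Big(f(0)+\int_0^\infty\frac f\tau\Big)\qquad\text{on }[0,t_+).
$$
\end{Lemma}

\begin{proof}
Extend the nonincreasing function $e=f/(k\tau)$ by $e(0)$ to negative times, and let $\Phi(t)=\int_{-\tau(0)}^te$. Then $\dot\Phi\ge0$ and $k(\Phi-\Phi\circ g)\ge k\tau e=f$. By comparison, $u\le\Phi$.
\end{proof}

\begin{Proposition}\label{noflock}
Let $N\ge4$, take the weights \eqref{sym} with the potential \eqref{CSpot}, and let $\tau(t)=(1+t)^\alpha$ with $0<\alpha<1$. If $\alpha+2\beta>1$, then there is a solution with $\inf V>0$ and $X(t)\to\infty$.
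\end{Proposition}

\begin{proof}
Place the agents on a line, in two groups of sizes $2$ and $N-2$. On $[-1,0]$, give the first group position $R+1+t$ and velocity $1$, and the second group position $-1-t$ and velocity $-1$. Each group then moves as a single agent, and the two velocities $v_+,v_-$ stay in $[-1,1]$.

As long as $v_+-v_-\ge1$, the distance between the groups at time $g(t)$ is at least $R+1+g(t)\ge R+(1-\alpha)t$. During that time, both $1-v_+$ and $1+v_-$ satisfy the hypotheses of Lemma \ref{inertia}, with some $k\ge\lambda/N$ and with $f(t)=2\lambda\psi(R+(1-\alpha)t)$. So both are at most
$$
2N\Big(\psi(R)+\int_0^\infty\frac{\psi(R+(1-\alpha)t)}{(1+t)^\alpha}\,dt\Big).
$$
Since $\alpha+2\beta>1$, this is less than $1/4$ for $R$ large. By continuity, $v_+-v_-\ge3/2$ for all times.
\end{proof}

The second example shows that the exponent $1/3$ in Theorem \ref{main} cannot be increased. What fails here is the existence of $v_\infty$: the agents stay together, but oscillate forever. The phenomenon is that of the asymptotically periodic solutions of de Bruijn \cite{dB}.

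\begin{Proposition}\label{third}
Take the weights \eqref{sym}, and let $1/3<\alpha<1$. There is a delay $\tau(t)\sim t^\alpha$ satisfying \eqref{H} for which \eqref{model} has solutions with $\mu\equiv\lambda\psi(0)$ and $D_0$ arbitrarily small, whose velocities do not converge.
\end{Proposition}

\begin{proof}
If all agents coincide, then $\mu\equiv\lambda\psi(0)$ and \eqref{model} reduces to $\dot u=k(u\circ g-u)$, with $k=\lambda\psi(0)(N-1)/N$. By linearity it is enough to find one scalar solution without a limit. With $\xi=t+\xi_0$ and $\xi_0$ large, set
$$
\tau(t)=\xi-\big(\xi^{1-\alpha}-1+\alpha\big)^{\frac1{1-\alpha}}-\frac1k,\qquad U(t)=\cos\frac{2\pi\xi^{1-\alpha}}{1-\alpha}.
$$
We have $\tau+1/k=\xi^\alpha\phi(\xi^{\alpha-1})$, where $\phi$ is analytic near $0$ and $\phi(0)=1$. So $\tau\asymp\xi^\alpha$, $0<\tau'\le C\xi^{\alpha-1}<1$, and \eqref{H} holds.

By construction $U(g(t)-1/k)=U(t)$, and hence $(1-\tau')\dot U(g-1/k)=\dot U$. Since $\dot U=O(\xi^{-\alpha})$ and $\ddot U=O(\xi^{-2\alpha})$, Taylor's formula gives
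$$
|k(U\circ g-U)-\dot U|\le f:=C(\xi^{-2\alpha}+\xi^{-1}),
$$
with $C$ independent of $\xi_0$. Let $u$ be the solution equal to $U$ on $[-\tau(0),0]$. As $3\alpha>1$, Lemma \ref{inertia} applied to $\pm(u-U)$ gives $|u-U|\le1/2$ for $\xi_0$ large. Thus $u$ has no limit.
\end{proof}

Constant delays satisfy \eqref{H} with $M=1$, so the rate $r$ in Theorem \ref{main} is the same for all of them. The last example therefore shows that the power $3$ in \eqref{rate} cannot be lowered in case (b), even in the estimate of $V$ alone.

\begin{Proposition}\label{cube}
Let $N=\lambda=3$ and $d=2$, with the constant symmetric weights $a_{12}=1$ and $a_{13}=a_{23}=1/2$. For every large constant delay $\tau$, there is a solution with $V(t)\ge V(0)e^{-Ct/\tau^3}>0$, where $C$ is an absolute constant.
\end{Proposition}

\begin{proof}
Identify $\R^2$ with $\mathbb C$, and put $\Lambda=e^{-z\tau}$. The velocities $v_1=v_2=e^{zt}$ and $v_3=\frac\Lambda{1+z}e^{zt}$ solve \eqref{model} if
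$$(z+\tfrac32-\Lambda)(1+z)=\Lambda^2/2 .$$
Near $(z,\Lambda)=(0,1)$, this equation defines an analytic function $\Lambda(z)=1+\frac34z+O(z^2)$. By Rouch\'e's theorem, the equation $z\tau+\log\Lambda(z)=2\pi\mathrm i$ has a root $z\sim2\pi\mathrm i/\tau$ as $\tau\to\infty$. Taking real parts gives $(\tau+\frac34)\operatorname{Re}z=O(\tau^{-2})$. Finally, $V(t)=V(0)e^{2t\operatorname{Re}z}$, and $V(0)>0$ because $\Lambda(z)\ne1+z$.
\end{proof}

\section{Conclusion and further comments}\label{S5}

For $N\ge3$ and a Lipschitz potential with a limit at infinity, convergence to consensus under the structural assumption of \cite{PT} extends from small delays to all delays $o(t^{1/5})$ satisfying \eqref{H}, with constants independent of $N$. The key estimate is Lemma \ref{half}, in which the time needed to halve the spread of the velocities is polynomial, rather than exponential, in the delay.

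For the potential \eqref{CSpot} with $\beta>0$ and $N\ge4$, Theorem \ref{uncond} and Proposition \ref{noflock} give a dichotomy: consensus is unconditional for $\tau(t)=(1+t)^\alpha$ with some $\alpha\in(0,1)$ if and only if $\beta<1/2$. In particular, the endpoint $\beta=1/2$ of the undelayed theory is lost.

\paragraph{Towards the exact thresholds.}
Two gaps remain. Under the structural assumption, the exponent $1/3$ is sharp for the convergence of the velocities with small data, but we do not know what happens for large data between $1/5$ and $1/3$. The loss comes from the term $h^5D^2$ in Lemma \ref{half}, which measures the feedback of the velocities on the weights. Without the structural assumption, the range $\alpha_0(\beta)\le\alpha\le1-2\beta$ is open. The ratio of its endpoints is at most $5$, and it tends to $2$ as $\beta\to1/2$. Finally, our arguments use a third agent and do not cover $N=2$.

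\end{document}
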